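# THE CUT LOCUS SETS THE EXPONENT OF LEAST-SQUARES FLOW MATCHING AT A FIXED NOISE FLOOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing rates for Riemannian Flow Matching suggest that dimension fixes the statistical exponent and that geometry changes only constants. We show that geometry changes the exponent. The setting is least-squares training with a uniform base, geodesic paths, a fixed noise floor and one training tuple per observation, on a closed manifold of dimension $d\ge2$. The hypothesis class consists of the population velocities of densities that are bounded above and below and bounded in $H^s$. The target satisfies these bounds strictly.

We prove matching upper and lower bounds $n^{-\beta/(2\beta+d)+o(1)}$ on the velocity error, with $\beta=s+b$. Here $b=d+\frac12$ on round spheres, $b=d$ on flat tori, and $b=\frac{d+1}2$ for an open dense set of metrics on every manifold. No metric is slower than the last case. For surfaces the list is complete: when $s=0$ the exponent is $5/14$ on the round sphere, $1/3$ on flat tori, and $3/10$ on every other closed surface. For $s>0$, the $W_2$ error of the fitted density has exponent $\frac{s+1}{2s+3d+1}$ on $S^d$ and $\frac{s+1}{2s+2d+1}$ on $\mathbb{RP}^d$, although these spaces are locally isometric.

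## 1 INTRODUCTION

Riemannian Flow Matching (RFM) regresses a vector field on the velocities of geodesics joining noise to data, and samples by following that field (Chen & Lipman, 2024). Does the shape of the manifold affect how fast it learns?

Baheri (2026) analyzes the version in which each observation gives one regression tuple and labels use the bounded schedule $1-t+\sigma$. Given a hypothesis class of metric entropy $\epsilon^{-d/\beta}$, and assuming regular marginals and a Lipschitz velocity, that paper obtains the rate $n^{-\beta/(2\beta+d)}$. It concludes that geometry enters through constants, and reports experiments on $S^1$, $S^2$ and $T^2$.

The number $\beta$ is an input to that analysis. However, a well-specified class must contain the velocities that geodesic interpolation produces, so $\beta$ cannot be chosen freely. We compute it. Geodesic interpolation smooths the target with a kernel whose support ends where geodesics stop minimizing. The shape of this edge, and the order to which the kernel vanishes there, determine the amount of smoothing.

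**Our contributions.** Throughout, the base is uniform and $\sigma>0$ is fixed. Least squares runs over the smallest class that is well specified for a Sobolev ball of densities bounded above and below, and the target is interior to that set.

- **Exact exponents.** We find the entropy exponent of this class and the error exponent of the empirical risk minimizer on round spheres, flat tori, and manifolds with a *curved cut locus* (Theorem 1). The upper bound for the last case holds on every closed manifold. Its exponent exceeds $1/4$ in every dimension, even for merely bounded densities. The required regularity of the velocity is proved (Proposition 1).
- **Classification.** A generic metric has a curved cut locus. Among closed surfaces, only round spheres and flat tori do not (Theorem 2). Thus the two standard test surfaces are exactly the exceptional ones.
- **End-to-end separation.** For $s>0$ we determine the $W_2$ exponent of the fitted density on spheres, on real projective spaces and, for nearly uniform targets, on the square torus (Theorem 3). The three exponents differ in every dimension $d\ge2$.

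**Organization.** Section 3 states the results and Section 4 tabulates examples. All proofs are in the appendices.

## 2 RELATED WORK

**Flow matching on manifolds.** RFM extends the method of Lipman et al. (2023). Besides Baheri (2026), the closest analysis is that of Guan et al. (2026), who bound the total variation error of the Euler sampler given an accurate field. Cai et al. (2026) note that independent pairing makes labels discontinuous at the cut locus, and use optimal couplings to avoid it. These works do not determine a learning exponent from the geometry.

**Euclidean rates.** Benton et al. (2024) convert velocity error into Wasserstein error. Fukumizu et al. (2024), Kunkel & Trabs (2025) and Gao & Jiao (2026) prove nearly minimax upper bounds as the terminal noise vanishes. The last paper also tracks the number of passes through the data. Our effect comes from a singularity of the interpolation kernel, which Gaussian kernels lack.

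**Geometric and statistical tools.** The contrast between curved and polyhedral boundaries is classical in discrepancy theory (Matoušek, 1999), and it guided our treatment of tori. Lemma 1 is a variant of the Lipschitz continuity of the cut time (Itoh & Tanaka, 2001; see also Figalli et al., 2015), proved by the usual corner-cutting argument. Locating a least-squares estimator by comparing localized empirical processes follows Chatterjee (2014). The perturbation of Jacobi fields in Appendix D is in the style of Klingenberg & Takens (1972).

## 3 MAIN RESULTS

### 3.1 SETTING AND REGRESSION DATA

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. The base $\mu_0$ is the normalized volume $dy$, and $\|f\|_{H^r}=\|(1-\Delta)^{r/2}f\|_2$. We observe i.i.d. points $X_1,\dots,X_n$ with density $q$, and draw independent $Z_i\sim\mu_0$ and $T_i\sim\mathrm{Unif}[0,1]$.

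**Training tuples.** The label $\log_x(X_i)/(1-T_i+\sigma)$ is the velocity of the path that has covered the fraction $T_i/(1+\sigma)$ of the minimizing geodesic from $Z_i$ to $X_i$. We use that path as the interpolant, so states and labels are consistent. Put $\tau=1/(1+\sigma)$. After rescaling time, the tuples are
$$t_i\sim\mathrm{Unif}(0,\tau],\qquad x_i=\exp_{X_i}\big((1-t_i)\log_{X_i}Z_i\big),\qquad Y_i=\frac{\log_{x_i}X_i}{1-t_i}.$$
We write $h=1-t$ and $z=(t,x)$. The norm of $L^2((0,\tau]\times\mathcal M)$ is $\|\cdot\|$.

**Population velocity.** Let $I_y$ be the set of $u\in T_y\mathcal M$ whose geodesic minimizes beyond time one, and let $J(u)=\det d_u\exp_y$. Given $X_i=y$, the state at time $t$ has density
$$K(z,y)=h^{-d}\,\frac{J(u)}{J(hu)}\quad\text{if }x=\exp_y(hu)\text{ with }u\in I_y,$$
and $K(z,y)=0$ otherwise. Put $Y(z,y)=h^{-1}\log_xy$ and $k=(K,KY)$, and define
$$\mathsf Kf(z)=(\mathsf Pf(z),\mathsf Ff(z))=\int k(z,y)f(y)\,dy.$$
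The training marginals are $\mathsf Pq(t,\cdot)$, and the regression function is $v^q=\mathsf Fq/\mathsf Pq$.

**Learning rule.** Fix $s\ge0$ and $\Lambda>1$, and let
$$\mathcal Q=\Big\{q':\ \int q'=1,\ \ \Lambda^{-1}\le q'\le\Lambda,\ \ \|q'\|_{H^s}\le\Lambda\Big\},\qquad \mathcal V=\{v^{q'}:q'\in\mathcal Q\}.$$
Let $\hat q\in\mathcal Q$ be any measurable choice such that $\hat v=v^{\hat q}$ minimizes
$$\hat{\mathcal R}_n(v)=\frac1n\sum_{i=1}^n|v(z_i)-Y_i|^2$$
over $\mathcal V$ to within $1/n$.

We write $U_n=n^{-a+o_P(1)}$ when $\log U_n/\log n\to-a$ in probability, and read one-sided bounds in the same way.

### 3.2 ASSUMPTIONS

**Assumption 1** (Interior target). *The target satisfies $\Lambda^{-1}<\operatorname{ess\,inf}q$, $\operatorname{ess\,sup}q<\Lambda$ and $\|q\|_{H^s}<\Lambda$.*

The uniform density is an example. The assumption is used only for lower bounds.

Call $(y,p)$ a *simple cut pair* if exactly two minimizing geodesics $\gamma,\tilde\gamma:[0,1]\to\mathcal M$ run from $y$ to $p$, and the endpoints are conjugate along neither. Both geodesics continue smoothly to nearby endpoints. Let $E,\tilde E$ be half their squared lengths. For $y'$ near $y$ and $x$ near $\gamma(h)$, set
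$$\phi(z,y')=(E-\tilde E)\big(y',\exp_{y'}(h^{-1}\log_{y'}x)\big),$$
using the branch of the logarithm along $\gamma$. For $t>0$, we have locally
$$K=a\,\mathbf 1\{\phi<0\},\qquad a\text{ smooth and positive}.\tag{1}$$
Indeed, by compactness every minimizer between nearby endpoints continues $\gamma$ or $\tilde\gamma$. Differentiating along $\gamma$ shows that $\nabla_x\phi$ and $\nabla_y\phi$ are nonzero. So on the hypersurface $\{z:\phi(z,y)=0\}$ we can define
$$G(z)=[\nabla_y\phi(z,y)]\in\mathbb P(T_y\mathcal M).$$
This is the normal direction at $y$ to the edge of the support of $K(z,\cdot)$.

**Definition 1** (Curved cut locus). *The cut locus is curved if, for every $t_1>0$, there are a simple cut pair and a time $t\in[0,t_1)$ such that $G$ is a submersion at $(t,\gamma(1-t))$.*

**Assumption 2** (Geometry). *One of the following cases holds, and $b$ is defined accordingly:*
$$b=\begin{cases}(d+1)/2&\text{if the cut locus is curved},\\ d&\text{if }\mathcal M\text{ is a flat torus},\\ d+1/2&\text{if }\mathcal M\text{ is a round sphere}.\end{cases}$$

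We put $\beta=s+b$. Constants $c,C>0$ may depend on $(\mathcal M,g)$, $\sigma$, $s$, $\Lambda$ and the fixed target.

### 3.3 FROM GEOMETRY TO REGRESSION TO TRANSPORT

**Proposition 1** (Regularity). *On every $\mathcal M$, the following hold uniformly in $z$ and in $q,q'\in\mathcal Q$.*

*(a) The function $k(z,\cdot)$ is bounded and has bounded variation.*

*(b) For $\|f\|_\infty\le1$, the function $\mathsf Kf$ is uniformly Lipschitz in $x$ and uniformly Hölder in $t$. So is $v^q$.*

*(c) $c\le\mathsf Pq\le C$ and $\operatorname{Cov}(Y_i\mid z_i=z)\succeq c\,\mathrm{Id}$.*

*(d) The flow of $v^q$ carries $\mu_0$ to $\mathsf Pq(t,\cdot)$, and*
$$\sup_{t\le\tau}W_2\big(\mathsf Pq(t,\cdot),\mathsf Pq'(t,\cdot)\big)\le C\|v^q-v^{q'}\|.$$

**Theorem 1** (Exact regression exponent). *Under Assumptions 1 and 2,*
$$\log\mathcal N(\mathcal V,\epsilon,\|\cdot\|)=\epsilon^{-d/\beta+o(1)}\quad(\epsilon\to0),\qquad \|\hat v-v^q\|=n^{-\frac{\beta}{2\beta+d}+o_P(1)}.$$
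*On an arbitrary $\mathcal M$, and for every $q\in\mathcal Q$, both upper bounds hold with $b=(d+1)/2$.*

**Theorem 2** (Manifolds with a curved cut locus). *The cut locus is curved*

*(a) on every closed surface other than a round sphere or a flat torus;*

*(b) on the round $\mathbb{RP}^d$;*

*(c) for a $C^\infty$-open and dense set of metrics on any closed manifold of dimension $d\ge2$.*

**Corollary 1** (All surfaces). *Let $d=2$, and let Assumption 1 hold. The exponent of $\|\hat v-v^q\|$ is $\frac{2s+5}{4s+14}$ on a round sphere, $\frac{s+2}{2s+6}$ on a flat torus, and $\frac{2s+3}{4s+10}$ on every other closed surface.*

By Proposition 1(d), the exact flow of $\hat v$, stopped at $\tau$, inherits the upper bound of Theorem 1 in $W_2$, plus a bias of at most $(1-\tau)\operatorname{diam}\mathcal M$. The bias can be removed. The field $v^{\hat q}$ is defined for all $t<1$, and the law generated by its flow tends to $\hat q$ as $t\to1$.

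**Theorem 3** (End-to-end exponent). *Let $s>0$, and let Assumptions 1 and 2 hold. Then*
$$W_2(\hat q,q)\ge n^{-\frac{s+1}{2s+2b+d}+o_P(1)}.$$
*Equality holds on the round $S^d$ and on the round $\mathbb{RP}^d$. It also holds on $\mathbb R^d/\mathbb Z^d$ if $\|q-1\|_\infty\le c_0(d,\sigma)$, for some $c_0(d,\sigma)>0$.*

**Remark 1** (Scope). *The entropy lower bound constrains every hypothesis class containing $\mathcal V$, whatever its parameterization. The error lower bounds concern least squares over $\mathcal V$ and are not minimax bounds. In fact $n^{-1}\sum_ik(\cdot,X_i)$ estimates $\mathsf Kq$ at rate $n^{-1/2}$, because $k$ is bounded, and a clipped ratio then estimates $v^q$ at that rate. So Theorem 1 also shows that this single-draw pipeline is polynomially suboptimal.*

**Remark 2** (Relation to the conditional bound). *There is no conflict with Theorem 1 of Baheri (2026), which takes $\beta$ as given. Geometry enters through the values of $\beta$ that a well-specified class can have.*

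## 4 EXAMPLES

Table 1 evaluates the theorems. The entries are proved exponents, not numerical fits.

| Manifold | $b$ | Velocity, $s=0$ | Velocity, $s=1$ | $W_2$, $s=1$ |
|---|---|---|---|---|
| Round $S^2$ | 5/2 | 5/14 | 7/18 | 2/9 |
| Square $T^2$ | 2 | 1/3 | 3/8 | 1/4 (nearly uniform target) |
| Round $\mathbb{RP}^2$ | 3/2 | 3/10 | 5/14 | 2/7 |
| Flat Klein bottle, non-round ellipsoid, genus $\ge2$ | 3/2 | 3/10 | 5/14 | at most 2/7 |
| Round $S^3$ | 7/2 | 7/20 | 3/8 | 1/6 |
| $SO(3)=\mathbb{RP}^3$ | 2 | 2/7 | 1/3 | 2/9 |

Table 1: Error exponents under Assumption 1.

Curvature does not determine the exponent, as the flat torus and the flat Klein bottle show. The exponent is also discontinuous in the metric at the round sphere. Finally, the two rankings are opposite: stronger smoothing makes the velocity easier to learn and the density harder to recover.

## 5 CONCLUSION

At a fixed noise floor, the cut locus sets the exponent of least-squares RFM. We have found the velocity exponent for all closed surfaces, and for spheres, flat tori and generic metrics in higher dimensions. Other nongeneric metrics in dimension $d\ge3$ and matching $W_2$ upper bounds on general manifolds remain open. We have not treated vanishing $\sigma$, repeated draws or solver error.

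## REFERENCES

- A. Baheri. Geometry-grounded flow matching on compact manifolds. 2026.
- J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
- J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
- W. Cai, Z. Zhao, N. Liu. Straight flows on curved spaces. arXiv:2612.10304, 2026.
- S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.
- R. T. Q. Chen, Y. Lipman. Flow matching on general geometries. *ICLR*, 2024.
- D. Cordero-Erausquin, R. McCann, M. Schmuckenschläger. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.
- A. Figalli, T. Gallouët, L. Rifford. On the convexity of injectivity domains on nonfocal manifolds. *SIAM J. Math. Anal.*, 2015.
- K. Fukumizu et al. Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879, 2024.
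- Y. Gao, Y. Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
- L. W. Green. Auf Wiedersehensflächen. *Ann. of Math.*, 1963.
- Y. Guan, K. Balasubramanian, S. Ma. Total variation rates for Riemannian flow matching. arXiv:2602.05174, 2026.
- J. Hebda. Parallel translation of curvature along geodesics. *Trans. AMS*, 1987.
- L. Hörmander. Fourier integral operators I. *Acta Math.*, 1971.
- J. Itoh, M. Tanaka. The dimension of a cut locus on a smooth Riemannian manifold. *Tohoku Math. J.*, 1998.
- J. Itoh, M. Tanaka. The Lipschitz continuity of the distance function to the cut locus. *Trans. AMS*, 2001.
- W. Klingenberg, F. Takens. Generic properties of geodesic flows. *Math. Ann.*, 1972.
- L. Kunkel, M. Trabs. On the minimax optimality of flow matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.
- Y. Lipman et al. Flow matching for generative modeling. *ICLR*, 2023.
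- G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 2006.
- J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- C. Sogge. *Fourier Integrals in Classical Analysis*. Cambridge, 1993.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

## A PROOF OF PROPOSITION 1

Identify a geodesic $\gamma:[0,1]\to\mathcal M$ with its initial data $(y,u)\in T\mathcal M$. Say that it has *slack* $\eta\in(0,1]$ if its extension to $[0,1+\eta]$ or to $[-\eta,1]$ is minimizing.

**Lemma 1.** *If $\gamma$ has slack $\eta$, then every geodesic within distance $c\eta$ of $\gamma$ is minimizing, and $\|(d_u\exp_y)^{-1}\|\le C/\eta$.*

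*Proof.* Put
$$e_\gamma(p)=2d(\gamma_0,p)^2+2d(p,\gamma_1)^2-|\dot\gamma|^2.$$
The minimum of $e_\gamma$ is $d(\gamma_0,\gamma_1)^2-|\dot\gamma|^2$, so $\gamma$ is minimizing exactly when $e_\gamma\ge0$. We claim that
$$e_\gamma(p)\ge c\eta\,d(p,\gamma_{1/2})^2.\tag{2}$$

By symmetry, assume that the slack is at time one. Let $w=\dot\gamma(1)$, and let $w'$ be the final velocity of a minimizer from $p$ to $\gamma_1$ of duration $1/2$. Join $\gamma_0$, $p$, $\exp_{\gamma_1}\zeta$, $\gamma_{1+\eta}$ by minimizers, at times $0,\frac12,1,1+\eta$. The energy of this path is at least $(1+\eta)|w|^2$. Uniform semiconcavity of the squared distance gives
$$0\le e_\gamma(p)+2\langle w'-w,\zeta\rangle+C|\zeta|^2/\eta.$$
Optimizing over $\zeta$ yields $e_\gamma(p)\ge c\eta|w-w'|^2$. Since $p=\exp_{\gamma_1}(-w'/2)$ and $\gamma_{1/2}=\exp_{\gamma_1}(-w/2)$, this proves (2).

The halves of minimizing geodesics form a compact subset of the open set $\bigcup_yI_y$. Hence there is a uniform $r>0$ with the following property. For $\gamma'$ within $r$ of a minimizer and $d(p,\gamma'_{1/2})\le r$, the function $e_{\gamma'}(p)$ is smooth in $(\gamma',p)$ with bounded derivatives, and it vanishes with its $p$-gradient at $\gamma'_{1/2}$.

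Let $\gamma'$ be at distance $\delta$ from $\gamma$. In normal coordinates $\zeta$ at the respective midpoints, $e_{\gamma'}$ and $e_\gamma$ differ by at most $C\delta|\zeta|^2$ for $|\zeta|\le r$. They also differ by at most $C\delta$ on all of $\mathcal M$. By (2), $e_{\gamma'}\ge0$ when $\delta\le c\eta$.

Finally, (2) bounds the Hessian of $e_\gamma$ at the midpoint below by $c\eta$. Differentiating the critical point equation with $\gamma_0$ fixed shows that the midpoint moves at most $C/\eta$ times as fast as $\gamma_1$. The same then holds for $u=2\log_{\gamma_0}\gamma_{1/2}$. $\square$

**Step 1: the support.** Fix $t\in(0,\tau]$. Parameterize $\gamma$ by $x=\gamma(h)$ and $w=-\dot\gamma(h)$, so that $y=\exp_x(hw)$ and $Y=w$. This change of parameters is uniformly bi-Lipschitz on bounded sets.

In each fiber, the vectors $w$ for which $\gamma$ minimizes form a bounded star-shaped set containing a ball of fixed radius. Let $\varrho(x,w)$ be its gauge. If $\varrho\le1-\eta$, then $\gamma$ has slack $h\eta$, so Lemma 1 gives $\varrho\le1$ within distance $c\eta$. By homogeneity, $\varrho$ is uniformly Lipschitz on $\{1/2\le\varrho\le2\}$. Moreover, $u\in I_y$ exactly when $\varrho<1$.

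**Step 2: the amplitude.** On $\{\varrho<1\}$, the rescaled segment $\gamma|_{[0,h]}$ has slack $t$ at one end and $1-\varrho$ at the other. Thus $B=d_{hu}\exp_y$ satisfies $\|B^{-1}\|\le C/(t+1-\varrho)$. In parallel frames, $S=d_u\exp_y-B$ is $O(t)$ in $C^1$, and $K=h^{-d}\det(\mathrm{Id}+SB^{-1})$. Therefore
$$K\le C,\qquad|\nabla_{x,w}K|\le\frac{Ct}{(t+1-\varrho)^2}.$$
The image of $dw$ under $\varrho$ has bounded density on $[0,1]$. So the last expression has bounded integral in $w$.

**Step 3: variation.** Let $k_\epsilon=k\min\{1,(1-\varrho-\epsilon)_+/\epsilon\}$. Steps 1 and 2 give $\int|\nabla_{x,w}k_\epsilon|\,dw\le C$. The map $(x,w)\mapsto(x,y)$ is a diffeomorphism of $\{\varrho<1\}$ onto its image, with bounded differential $D$. The adjugate $\det(D)D^{-1}$ is then bounded, so
$$\int|\nabla_{x,y}k_\epsilon|\,dy\le C.$$
Letting $\epsilon\to0$ proves (a) and the Lipschitz bound on $\mathsf Kf$.

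Pairing $\mathsf Kf(t,\cdot)$ with a smooth section $\chi$ averages $\chi$ along geodesics of bounded speed. The pairing is therefore $C\|\chi\|_{C^1}$-Lipschitz in $t$. Taking for $\chi$ an approximate identity of radius $r$ gives
$$|\mathsf Kf(t,x)-\mathsf Kf(t',x)|\le C(r+|t-t'|r^{-d-1}),$$
which proves Hölder continuity.

**Step 4: conclusion.** We have $K\ge c$ for $w$ in a fixed small ball. Hence $\mathsf Pq\ge c$, and the conditional density of the label is bounded below on that ball. This gives (c) and completes (b).

By construction, $\partial_t\mathsf Pq+\operatorname{div}\mathsf Fq=0$. Uniqueness for continuity equations with Lipschitz fields identifies the law of the flow. Coupling two flows at their initial point and applying Grönwall's inequality gives (d), as in Theorem 2 of Baheri (2026). $\square$

## B THE SMOOTHING ORDER OF GEODESIC INTERPOLATION

Set $\mathsf Af=\mathsf Ff-v^q\,\mathsf Pf$. Then
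$$v^{q+f}-v^q=\frac{\mathsf Af}{\mathsf P(q+f)}.\tag{3}$$

We test $\mathsf A$ on bumps. Take a chart in which $dy$ is a constant multiple of Lebesgue measure. Let $\psi=\Delta^d\psi_0$, where $\psi_0\ne0$ is smooth and supported in the open ball of radius $1/2$. Put $f_j(y)=\psi(\lambda(y-y_j))$, where $y_j$ ranges over the points of $\lambda^{-1}\mathbb Z^d$ in a fixed small ball. The $f_j$ have disjoint supports and integral zero. For $f_\theta=\sum_j\theta_jf_j$,
$$\|f_\theta\|_{H^r}\le C_r\lambda^{r-d/2}|\theta|\quad(r\ge-2d),\qquad\|f_\theta\|_{H^{-d}}\ge c\lambda^{-3d/2}|\theta|.\tag{4}$$
The first bound follows from scaling and interpolation. The second follows from $\|f\|_2^2\le\|f\|_{H^d}\|f\|_{H^{-d}}$.

**Proposition 2.** *Under Assumption 2, the singular values of $\mathsf K$ on $L^2(\mathcal M)$ satisfy*
$$s_j(\mathsf K)\le j^{-b/d+o(1)}.\tag{5}$$
*This holds on every $\mathcal M$ with $b=(d+1)/2$. Under Assumption 2 one can also choose the chart and $\psi_0$, and for each large $\lambda$ a subfamily of $N\asymp\lambda^d$ bumps, such that*
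$$\sup_z\sum_j|\mathsf Kf_j(z)|^2\le C\lambda^{1-2b},\qquad\sum_j\|\mathsf Kf_j\|^2\le C\lambda^{-2b}\log\lambda,\tag{6}$$
$$\|\mathsf Af_\theta\|\ge c\lambda^{-b-d/2}|\theta|\quad\text{for all }\theta\in\mathbb R^N.\tag{7}$$

We use restricted invertibility (Bourgain & Tzafriri, 1987). It states that if $N$ unit vectors in a Hilbert space satisfy $\|\sum\theta_jg_j\|\le L|\theta|$ for all $\theta$, then some $cN/L^2$ of them satisfy $\|\sum\theta_jg_j\|\ge c|\theta|$. So for (7) it suffices to find a set $U$ with
$$\|\mathsf Af_j\|_{L^2(U)}\ge c\lambda^{-b-d/2},\qquad\|\mathsf Af_\theta\|_{L^2(U)}\le C\lambda^{-b-d/2}|\theta|.\tag{8}$$

### B.1 ARBITRARY MANIFOLDS AND CURVED CUT LOCI

Let $b=(d+1)/2$. Using a partition of unity, average $k(z,\cdot)$ over coordinate cubes of side $m^{-1/d}$. By Proposition 1(a) and the Poincaré inequality, the error is bounded and has $L^1$ norm at most $Cm^{-1/d}$. Thus $\sum_{j>Cm}s_j(\mathsf K)^2\le Cm^{-1/d}$, which gives (5).

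Next, $|\mathsf Kf_j(z)|$ is at most $C\lambda^{-d}$. It is also at most $C\lambda^{-1}$ times the variation of $k(z,\cdot)$ on the ball supporting $f_j$. Hence $\sum_j|\mathsf Kf_j(z)|^2\le C\lambda^{-d-1}$, which gives (6).

Now suppose that the cut locus is curved. Being a submersion is an open condition, so $G$ is a submersion at some $z_0$ with $0<t<\tau$. Choose coordinates $z=(z',z_{d+1})$ whose slices are transverse to $\{\phi=0\}$, and such that $G$ is a local diffeomorphism on their intersection with it. Then, near $(z_0,y)$,
$$\det\begin{pmatrix}0&\nabla_y\phi\\ \nabla_{z'}\phi&\nabla_{z'}\nabla_y\phi\end{pmatrix}\ne0.$$
The map $Y(z_0,\cdot)$ is injective and $d\ge2$. Moving $y$ slightly within $\{\phi(z_0,\cdot)=0\}$, we may therefore assume $Y(z_0,y)\ne v^q(z_0)$. Let $U$ be a small neighborhood of $z_0$, place the bumps sufficiently near $y$, and take $\psi_0$ radial.

Under this determinant condition, a kernel $a\mathbf 1\{\phi<0\}$ on $\mathbb R^d\times\mathbb R^d$ with $a\in C_c^\infty$ defines a Fourier integral operator of order $-(d+1)/2$ associated with a local canonical graph. It is bounded from $H^{-(d+1)/2}$ to $L^2$, locally uniformly in smooth parameters (Hörmander, 1971; Sogge, 1993, Chapter 6). Apply this to each component of $k$ on each slice, using (1). Together with (4) and the boundedness of $v^q$, it gives the upper bound in (8).

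For the lower bound, linearize $\phi$ on the support of $f_j$:
$$\lambda^d\mathsf Af_j(z)=a(z,y_j)\big(Y(z,y_j)-v^q(z)\big)\,\Psi\!\left(\frac{\lambda\phi(z,y_j)}{|\nabla_y\phi(z,y_j)|}\right)+O(\lambda^{-1}),$$
where $\Psi(r)=\int_{\zeta_1<-r}\psi(\zeta)\,d\zeta$. Since $\psi$ is radial and nonzero, $\Psi\not\equiv0$. The main term is bounded away from zero on a subset of $U$ of measure at least $c/\lambda$. So $\|\mathsf Af_j\|_{L^2(U)}^2\ge c\lambda^{-2d-1}$, as required.

### B.2 FLAT TORI

Let $V$ be the Voronoi cell of the lattice. Then
$$\mathsf Kf(t,x)=\frac1{|V|}\int_V(1,w)f(x+hw)\,dw.$$
This is a Fourier multiplier $m(h\xi)$, where $m(\xi)=|V|^{-1}\int_V(1,w)e^{i\xi\cdot w}dw$. Apply the divergence theorem on $V$, then on its facets, and so on. Stop whenever the component of $\xi$ tangent to the face has length below one. This gives
$$|m(\xi)|\le C\sum\prod_{i=1}^d(1+|\xi\cdot e_i|)^{-1},$$
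with one orthonormal basis $(e_i)$ for each flag of faces. By volume comparison, at most $CR\log^{d-1}R$ dual lattice points satisfy $\prod_i(1+|\xi\cdot e_i|)\le R$, for $R\ge2$. This proves (5) with $b=d$.

Use a linear chart and $\psi_0=\prod_e\partial_e^2\psi_1$, where $e$ ranges over the edge directions of $V$ and $\psi_1\ne0$ is a bump. Suppose that a lift of the ball supporting $f_j$ is farther than $C/\lambda$ from all vertices of $x+hV$. Then the facets it meets share an edge direction $e$. The kernel is affine along $e$ in that ball, so its integral against $f_j$ vanishes.

Consequently, at each $z$ only $O(1)$ of the values $\mathsf Kf_j(z)$ are nonzero. Each $\mathsf Kf_j$ is $O(\lambda^{-d})$ and is supported on a set of measure $O(\lambda^{-d})$. This proves (6) and the upper bound in (8), with $U$ the whole domain.

Let $w_0$ be a vertex of $V$ with tangent cone $\mathcal C$. At $x=y_j-hw_0+\zeta/\lambda$, with $\zeta$ bounded,
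$$\lambda^d\mathsf Af_j(z)=\frac{w_0-v^q(z)}{|V|h^d}\int_{\zeta+\mathcal C}\psi+O(\lambda^{-1}).$$
The label has bounded conditional density on $V$, so its mean satisfies $|w_0-v^q|\ge c$. The cone integral is not identically zero in $\zeta$, because it is a convolution whose Laplace transform is a product of two nonzero analytic functions on an open set. Thus $\|\mathsf Af_j\|^2\ge c\lambda^{-3d}$, which completes (8).

### B.3 ROUND SPHERES

Take radius one. Let $(r,\omega)$ be polar coordinates for $y$ about $-x$, and put $\delta=r-\pi t$. Then
$$k=\frac1h\left(\frac{\sin(\delta_+/h)}{\sin r}\right)^{d-1}\Big(1,\frac{\pi-r}h\,\omega\Big).$$
The kernel is smooth near $y=x$, and $|\nabla_y^jk|\le C_j(\delta/r)^{d-1}\delta^{-j}$ for $\delta>0$.

Split $k=k'+k''$ with a smooth cutoff in $\lambda\delta$, so that $k'$ is supported in $\delta\le2/\lambda$ and $k''$ in $\delta\ge1/\lambda$. The volume element is at most $Cr^{d-1}dr\,d\omega$, and $\int_0^\tau(\delta+\pi t)^{1-d}dt\le C\delta^{2-d}\log(C/\delta)$. Hence, with norms taken in $y$,
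$$\|k'\|_1+\lambda^{-2d}\|k''\|_{W^{2d,1}}\le C\lambda^{-d},\tag{9}$$
$$\int_0^\tau\big(\|k'\|_2^2+\lambda^{-4d}\|k''\|_{H^{2d}}^2\big)dt\le C\lambda^{-d-1}\log\lambda.\tag{10}$$

By (10), the squared Hilbert–Schmidt norm of $\mathsf K$ on harmonics of degree above $\lambda$ is at most $C\lambda^{-d-1}\log\lambda$. The remaining harmonics span a space of dimension $O(\lambda^d)$. This gives (5) with $b=d+1/2$.

For (6), move $\Delta^d$ from $\psi_0$ onto $k''$. Then (9) gives $\sum_j|\mathsf Kf_j(z)|\le C\lambda^{-d}$, which implies the first bound. Cauchy–Schwarz on each support, together with (10), gives the second.

We next show that, for all $f$ of integral zero and all $t\le\tau$,
$$c\|f\|_{H^{-d}}-Ct\|f\|_{H^{1-d}}\le\|\mathsf Af(t,\cdot)\|_2\le C\|f\|_{H^{-d}}.\tag{11}$$
Write $\mathsf K_t$ for the operator at time $t$, including $t=0$. By rotation equivariance, $\mathsf K_t$ and $\mathsf K_t-\mathsf K_0$ map harmonics of different degrees to orthogonal functions. Let $f$ have degree $\ell\ge1$. Apply Schur's test and (9) with $\lambda=\ell$, writing $f=\Delta^d\Delta^{-d}f$ in the term with $k''$. This gives $\|\mathsf K_tf\|_2\le C\ell^{-d}\|f\|_2$, and hence the upper bound in (11).

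The difference $k_t-k_0$ is $O(t/r)$, and its $j$th derivatives are $O(tr^{-1-j})$ for $r\ge2\pi t$. If $2\pi t\ell\le1$, split it at $r\asymp1/\ell$. The same argument gives
$$\|(\mathsf K_t-\mathsf K_0)f\|_2\le Ct\ell^{1-d}\|f\|_2.$$
If $2\pi t\ell>1$, this follows from the previous bound.

At $t=0$ we have $\mathsf Pf=0$ and $\mathsf Ff=-\frac12\nabla\int d(\cdot,y)^2f(y)\,dy$. Now $d(-x,y)^2=(\pi/2+\arcsin(x\cdot y))^2$. Its $j$th Taylor coefficient in $x\cdot y$ is positive and of order $j^{-3/2}$, as is that of $1-\sqrt{1-x\cdot y}$. Each kernel $(x\cdot y)^j$ is positive semidefinite, so the two kernels have comparable eigenvalues in degrees $\ell\ge1$. By the Funk–Hecke formula, those of the second are a positive constant times
$$\Gamma(\ell-\tfrac12)/\Gamma(\ell+d+\tfrac12)\asymp\ell^{-d-1}.$$
Thus $\|\mathsf Ff(0,\cdot)\|_2\asymp\|f\|_{H^{-d}}$, and (11) follows.

Finally, apply (11) and (4) to $f_\theta$ and integrate over $t\le c_1/\lambda$, with $c_1$ small. This proves (7) and completes Proposition 2. $\square$

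## C PROOF OF THEOREM 1

Let $P_n$ be the empirical measure of the tuples, and let $\xi=Y-v^q(z)$ be the label noise. Define the empirical gain
$$\Gamma(v)=\hat{\mathcal R}_n(v^q)-\hat{\mathcal R}_n(v)=P_n\big(2\langle\xi,v-v^q\rangle-|v-v^q|^2\big).$$
Then $\mathbb E\Gamma(v)\le-c\|v-v^q\|^2$ and $\Gamma(\hat v)\ge\sup_{\mathcal V}\Gamma-1/n$. By Proposition 1(b), there is $\alpha>0$ such that
$$\|v-v^q\|_\infty\le C\|v-v^q\|^\alpha\quad\text{for all }v\in\mathcal V.\tag{12}$$
Put $r_n=n^{-\beta/(2\beta+d)}$. Note that $b\ge(d+1)/2\ge3/2$.

### C.1 STEP 1: LOCALIZED UPPER BOUNDS

**Lemma 2.** *Let $r\ge0$, $d/(r+b)<\nu<2$ and $R>0$. Put $\rho=(R^\nu/n)^{1/(2+\nu)}$ and $\mathcal V_R=\{v^{q'}:q'\in\mathcal Q,\ \|q'-q\|_{H^r}\le R\}$. Uniformly in $R$ and $\delta>0$,*
$$\mathbb E\sup_{v\in\mathcal V_R,\ \|v-v^q\|\le\delta}|\Gamma(v)-\mathbb E\Gamma(v)|\le C_{r,\nu}\,\rho^2\Big[(\delta/\rho)^{1-\nu/2}+(\delta\wedge1)^{\alpha\frac{2-\nu}{2+\nu}}\Big],\tag{13}$$
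$$\sup_{v\in\mathcal V_R}\big(\Gamma(v)+c\|v-v^q\|^2\big)=O_P(\rho^2).\tag{14}$$

*Proof.* Let $\mathsf K_n$ denote $\mathsf K$ with values in $L^2(P_n)$. Projecting off the first $m$ right singular functions of $\mathsf K$ gives
$$\mathbb E\sum_{j>m}s_j(\mathsf K_n)^2\le C\sum_{j>m}s_j(\mathsf K)^2.$$
By (5), $\mathbb E\,s_j(\mathsf K_n)^2\le j^{-2b/d+o(1)}$, uniformly in $n$. The embedding $H^r\to L^2$ has singular values $O(j^{-r/d})$. Summing over dyadic $j$ shows that
$$\Xi=\sup_jj^{1/\nu}s_j(\mathsf K_n|_{H^r})$$
has bounded second moment.

An ellipsoid with semiaxes $j^{-1/\nu}$ has entropy $O(\epsilon^{-\nu})$. The summand of $\Gamma(v^{q'})$ is a Lipschitz function of $\mathsf Kq'(z_i)$. So the class of summands has $L^2(P_n)$ entropy at most $C(R\Xi/\epsilon)^\nu$.

Let $S$ be the expected Rademacher supremum of the localized class of summands, and let $\hat\delta$ be its $L^2(P_n)$ radius. Dudley's bound and Hölder's inequality give
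$$S\le C\rho^{1+\nu/2}(\mathbb E\hat\delta^2)^{(2-\nu)/4}.$$
Symmetrization, contraction and (12) give $\mathbb E\hat\delta^2\le C\delta^2+C(\delta\wedge1)^\alpha S$. Solving for $S$ and symmetrizing proves (13).

For (14), apply Markov's inequality and (13) on shells of radius $2^j\rho$. The supremum exceeds $L\rho^2$ with probability at most $C\sum_{j\ge0}2^j/(L+4^j)$, which tends to zero as $L\to\infty$. $\square$

Take $r=s$, $R=2\Lambda$ and $\nu\downarrow d/\beta$ in (14). Since $\Gamma(\hat v)\ge-1/n$, we obtain $\|\hat v-v^q\|\le r_nn^{o_P(1)}$. The same ellipsoid argument, applied to $\mathsf K$, gives the entropy upper bound. Only (5) and Proposition 1 were used, so both bounds hold on every manifold with $b=(d+1)/2$.

### C.2 STEP 2: A PACKING AROUND THE TARGET

Take the bumps of Proposition 2, and put
$$\epsilon=\lambda^{-\beta},\qquad B=\epsilon\sqrt\lambda\log\lambda.$$
Since $\beta>1$, we have $B^2=o(\epsilon)$. By (4) and Assumption 1, $q_\theta=q+c_1\lambda^{-s}f_\theta$ lies in $\mathcal Q$ for all $\theta\in\{\pm1\}^N$, if $c_1$ is small.

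At least half of the sign vectors satisfy
$$\|\mathsf K(q_\theta-q)\|\le\epsilon\log\lambda,\qquad\|\mathsf K(q_\theta-q)\|_\infty\le B.\tag{15}$$
The first bound follows from (6) and Markov's inequality. For the second, apply (6) and Hoeffding's inequality on a net of mesh $\lambda^{-C}$, and then use Proposition 1(b).

Choose greedily among these vectors a set $\Theta$ with pairwise Hamming distances at least $N/4$ and $\log|\Theta|\ge cN$. The bounds (15) also hold on $-\Theta$.

Let $g_\theta=\mathsf A(q_\theta-q)/\mathsf Pq$, which is linear in $\theta$. By (7), (3) and (15),
$$\|g_\theta-g_{\theta'}\|\ge c\epsilon\quad(\theta\ne\theta'\in\Theta),\qquad\|v^{q_\theta}-v^q-g_\theta\|_\infty\le CB^2\quad(\theta\in\pm\Theta).\tag{16}$$
So $\mathcal V$ contains $\exp(c\epsilon^{-d/\beta})$ fields that are $c\epsilon$-separated. This is the entropy lower bound.

### C.3 STEP 3: SOME FIELD ACHIEVES A LARGE GAIN

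Take $\lambda=n^{1/(2\beta+d)}\log^2n$. Since $2\beta\ge3$ and $d\ge2$,
$$n(\epsilon/B)^4\gg N,\qquad B\ll\epsilon\sqrt N,\qquad\epsilon\log^2\lambda\ll\sqrt{N/n}.\tag{17}$$

The variables $H_\theta=\langle\xi,g_\theta\rangle$ are centered and bounded by $CB$. By Proposition 1(c) and (16), $\mathbb E(H_\theta-H_{\theta'})^2\ge c\epsilon^2$. Hoeffding's inequality, a union bound and (17) show that, with probability tending to one,
$$P_n(H_\theta-H_{\theta'})^2\ge c\epsilon^2,\qquad P_n|g_\theta|^2\le C\epsilon^2\log^2\lambda$$
for all distinct $\theta,\theta'\in\Theta$.

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). If $m$ vectors in $\mathbb R^n$ are $a$-separated in $\ell_2$ and bounded by $B$ in $\ell_\infty$, their expected Rademacher maximum is at least $c\min\{a\sqrt{\log m},\,a^2/B\}$. Here $a=c\epsilon\sqrt n$, and by (17) the first term is the smaller one. Desymmetrization gives
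$$\mathbb E\max_{\theta\in\Theta}|P_nH_\theta|\ge c\epsilon\sqrt{N/n}.$$
By bounded differences, this maximum has variance $O(B^2/n)=o(\epsilon^2N/n)$. So the lower bound holds, with a smaller $c$, with probability tending to one. Replacing $\theta$ by $-\theta$ if necessary removes the absolute value.

By Hoeffding's inequality, the remainder in (16) contributes $O_P(B^2\sqrt{N/n})$ to the noise term of $\Gamma$, uniformly on $\pm\Theta$. The quadratic term of $\Gamma$ is $O_P(\epsilon^2\log^2\lambda)$. Both are negligible compared with $\epsilon\sqrt{N/n}$, and so is the tolerance $1/n$. Hence, with probability tending to one,
$$\Gamma(\hat v)\ge\epsilon^2=r_n^2(\log n)^{-4\beta}.\tag{18}$$

### C.4 STEP 4: NO NEARBY FIELD ACHIEVES THAT GAIN

Fix $\eta>0$. Apply (13) with $r=s$, $R=2\Lambda$ and $\delta=r_nn^{-\eta}$. If $\nu$ is close enough to $d/\beta$, the right side is $O(r_n^2n^{-\eta'})$ for some $\eta'>0$. Since $\mathbb E\Gamma(v)\le0$ for each $v$, with probability tending to one no field within $\delta$ of $v^q$ attains the gain (18). Therefore $\|\hat v-v^q\|>r_nn^{-\eta}$ with probability tending to one. $\square$

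## D PROOF OF THEOREM 2

At a simple cut pair, let $u,\tilde u$ be the initial velocities and $w,\tilde w$ the final ones. Moving $y$ with $z$ fixed produces a Jacobi field $W$ along $\gamma$ with $W(h)=0$. The first variation formula gives
$$d_y\phi\,(W(0))=-\langle u-\tilde u,W(0)\rangle+\langle w-\tilde w,W(1)\rangle.\tag{19}$$
In particular, $G=[u-\tilde u]$ at $t=0$.

On $\mathbb{RP}^d$, every cut pair is simple, $\tilde u=-u$, and $u$ ranges over a sphere. So $G=[u]$ is a submersion at $t=0$. This proves (b).

### D.1 SURFACES

Suppose that $d=2$ and that the cut locus is not curved. The target of $G$ is one-dimensional, so $dG=0$ at every simple cut pair for all small $t$. Let $\kappa$ be the Gauss curvature. Recall that the ratio of two independent solutions of $j''+Qj=0$ has Schwarzian derivative $2Q$.

**Step 1: $\kappa$ vanishes at both points of every simple cut pair.** In a parallel frame along $\gamma$ with tangent first vector, write $u-\tilde u=(A_0,B_0)$ and $w-\tilde w=(A_1,B_1)$. The geodesics are distinct and have equal speeds, so $A_0,A_1>0$.

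Let $j_0,j_1$ be the normal Jacobi fields with boundary values $(0,1)$ and $(1,0)$. Then (19) gives
$$-\nabla_y\phi=\Big(A_0+A_1\frac{1-h}h,\ \ B_0+B_1\frac{j_1(h)}{j_0(h)}\Big).$$
The direction of this vector is constant for $h$ near one. Hence
$$A_0B_1\,\frac{j_1(h)}{j_0(h)}=B_0A_1\,\frac{1-h}h.$$
If $B_0\ne0$, then $j_1/j_0$ is a Möbius function near $h=1$. Its Schwarzian vanishes, so $\kappa(p)=0$.

If $B_0=0$, move $p$ along the curve $\{E=\tilde E\}$ with $y$ fixed. This curve consists of simple cut pairs and is transverse to $\gamma$. Along it, $[u]$ is locally injective while $[u-\tilde u]$ is constant. So $B_0\ne0$ at all other nearby points, and $\kappa(p)=0$ by continuity. Reversing the pair gives $\kappa(y)=0$.

**Step 2: if $O=\{\kappa\ne0\}$ is nonempty, then $\mathcal M$ is a round sphere.** Let $p\in O$. The cut points of $p$ that do not form a simple pair with it have zero $(d-1)$-dimensional Hausdorff measure (Hebda, 1987; Itoh & Tanaka, 1998). By Step 1, these are all the cut points of $p$. The cut locus is connected, so it is a single point $p^*$.

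All geodesics from $p$ therefore minimize until $p^*$, which is their first conjugate point. Every $x$ satisfies $d(p,x)+d(x,p^*)=d(p,p^*)$, so $d(p,p^*)$ equals the diameter $D$. The arrival direction at $p^*$ depends continuously and injectively on the initial direction, so it covers the unit circle. Hence every unit-speed geodesic from $p$ returns to $p$ at time $2D$.

Let $\gamma$ be a unit-speed geodesic with $\gamma(0)\in O$. Applying the last statement to $\gamma(r)$ for small $r$ shows that $\gamma$ is $2D$-periodic. Let $m:\mathbb R\to\mathbb{RP}^1$ be the ratio of two independent normal Jacobi fields. It is a local diffeomorphism, and two distinct times are conjugate exactly when $m$ agrees at them.

On the open set $\gamma^{-1}(O)$ we have $m(r+D)=m(r)$. Taking Schwarzians gives $\kappa(\gamma(r+D))=\kappa(\gamma(r))$ there. By $2D$-periodicity, this identity holds whenever either side is nonzero, and hence for all $r$. Thus $m(\cdot+D)$ is a Möbius transform of $m$. The two agree on an interval, so they agree everywhere. Since $m$ makes one turn on $[0,D]$, the first conjugate distance is $D$ at every point of $\gamma$.

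Consider the set of unit vectors whose complete geodesic meets $O$. It is nonempty and open. It is also closed, because a limiting geodesic has a conjugate point and so cannot stay in $\{\kappa=0\}$. The unit tangent bundle is connected, so every geodesic has first conjugate distance $D$. A closed surface with this property has constant curvature (Green, 1963). Since the cut locus of $p$ is a point, $\mathcal M$ is a round sphere.

**Step 3: flat Klein bottles have a curved cut locus.** The deck transformations that define the sides of the Dirichlet polygon of $y$ generate the deck group. One of them is therefore a glide reflection, say $T(y_1,y_2)=(y_1+a,-y_2)$ with $a\ne0$. Interior points $p$ of its side give simple cut pairs, and at $t=0$,
$$G=[p-T^{-1}p]=[(a,2p_2)].$$
The side has direction $(2y_2,a)$, so $dG\ne0$ along it.

Thus, if $\kappa\equiv0$, the surface is a flat torus. This proves (a).

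### D.2 GENERIC METRICS

Consider the metrics having a simple cut pair at which $G|_{t=0}$ is a local diffeomorphism. This set is open, by the implicit function theorem and compactness of minimizers. We show that it is dense.

**Step 1: create a simple cut pair.** Two points $y,p$ at maximal distance are joined by at least two minimizers $\gamma,\tilde\gamma$. Take a smooth $\chi\ge0$ that vanishes exactly on their union and equals the squared distance to the geodesic near each midpoint.

For the metric $(1+\epsilon\chi)g$, these are the only minimizers from $y$ to $p$. Their nonnegative index forms increase by a positive multiple of $\int\nabla^2\chi(W,W)$. A normal null field of the new form is therefore a Jacobi field of $g$ that vanishes on an interval, and so it is zero. Hence the pair is simple.

**Step 2: make $dG$ invertible.** Put $Q=(d_u\exp_y)^{-1}$, and split $(d_{\tilde u}\exp_y)^{-1}=Q^\parallel+Q^\perp$ into its tangential and normal parts. At $t=0$, the differential $dG$ is the case $\varsigma=1$ of
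$$Q-Q^\parallel-\varsigma Q^\perp:\ (w-\tilde w)^\perp\longrightarrow T_y\mathcal M/\mathbb R(u-\tilde u).$$
Since $\langle w-\tilde w,\tilde w\rangle\ne0$ and $\langle u-\tilde u,\tilde u\rangle\ne0$, the map $Q^\perp$ is an isomorphism between these spaces. So the determinant is a nonzero polynomial in $\varsigma$. Choose a non-root $\varsigma$ close to one.

Let $\mathbf J$ be the normal Jacobi matrix along $\tilde\gamma$ with $\mathbf J(0)=0$ and $\mathbf J'(0)=\mathrm{Id}$, so that $Q^\perp=\mathbf J(1)^{-1}$. Put $\omega=1+(\varsigma^{-1}-1)\chi_1$, where $\chi_1$ is a fixed smooth step from zero to one within $[1/3,2/3]$. Then $\omega\mathbf J$ solves the Jacobi equation with the curvature matrix increased by
$$S=-(\omega''/\omega)\,\mathrm{Id}-2(\omega'/\omega)\,\mathbf J'\mathbf J^{-1},$$
which is symmetric.

In Fermi coordinates $(r,\zeta)$ along $\tilde\gamma$, add $-\langle S(r)\zeta,\zeta\rangle\,dr^2$ to the metric, cut off to a thin tube that misses $\gamma$. This realizes the change of curvature and preserves both geodesics, their lengths and their parallel frames. It therefore replaces $Q^\perp$ by $\varsigma Q^\perp$. The perturbation tends to zero in $C^\infty$ as $\varsigma\to1$, so the pair stays simple. This proves (c). $\square$

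## E PROOF OF THEOREM 3

Put $f=\hat q-q$ and $\lambda=n^{1/(2\beta+d)}$. Then $\|f\|_{H^s}\le2\Lambda$.

For densities with values in $[\Lambda^{-1},\Lambda]$, we have $W_2(\hat q,q)\asymp\|f\|_{H^{-1}}$ (Loeper, 2006; Peyre, 2018). The lower comparison uses boundedness of densities along $W_2$ geodesics, which holds on closed manifolds by Cordero-Erausquin et al. (2001). So it suffices to compare $\|f\|_{H^{-1}}$ with $\lambda^{-s-1}$.

**Step 1: the lower bound.** Fix $\eta>0$, and apply (14) with $r=0$ and $R=\lambda^{-s}n^{-\eta}$. At $\nu=d/b$, the formula for $\rho$ gives $r_nn^{-\eta d/(2b+d)}$. So for $\nu$ close to $d/b$, the gain on $\mathcal V_R$ is polynomially smaller than (18). Hence $\|f\|_2\ge\lambda^{-s+o_P(1)}$. Since $s>0$, the inequality
$$\|f\|_2\le\|f\|_{H^{-1}}^{s/(s+1)}\|f\|_{H^s}^{1/(s+1)}$$
gives $\|f\|_{H^{-1}}\ge\lambda^{-s-1+o_P(1)}$.

For the upper bounds we use (3) and Theorem 1:
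$$\|\mathsf Af\|\asymp\|\hat v-v^q\|\le\lambda^{-s-b+o_P(1)}.\tag{20}$$

**Step 2: spheres.** Split $f=f'+f''$ into degrees at most $\lambda$ and degrees above $\lambda$. Then $\|f''\|_{H^{-d}}\le C\lambda^{-s-d}$. For $t\le c_1/\lambda$, (11) gives
$$\|\mathsf Af(t,\cdot)\|_2\ge c\|f'\|_{H^{-d}}-C\lambda^{-s-d}.$$
Integrating over these times and using (20), we get $\|f'\|_{H^{-d}}\le\lambda^{-s-d+o_P(1)}$. Therefore
$$\|f\|_{H^{-1}}\le C\lambda^{d-1}\|f'\|_{H^{-d}}+C\lambda^{-s-1}\le\lambda^{-s-1+o_P(1)}.$$

In the remaining two cases we prove
$$\|f\|_{H^{-b}}\le C\|\mathsf Af\|.\tag{21}$$
The upper bound then follows from (20) by interpolating between $H^{-b}$ and $H^s$.

**Step 3: projective spaces.** Take curvature one, and let $\varphi_\ell$ be the zonal harmonic of even degree $\ell$ with $\varphi_\ell(0)=1$. At time $t$, the operator $\mathsf P$ acts in degree $\ell$ by
$$p_\ell(t)=c_d\int_0^{\pi/2}\varphi_\ell(hr)\sin^{d-1}r\,dr=c_d\int_0^{h\pi/2}a(t,r)\varphi_\ell(r)\sin^{d-1}r\,dr.$$
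Here $c_d$ normalizes the volume, and $a=h^{-1}(\sin(r/h)/\sin r)^{d-1}$ is smooth, even in $r$ and positive.

Darboux's formula (Szegő, 1975, Theorem 8.21.8) gives, locally uniformly in $(0,\pi)$,
$$(\varphi_\ell,\ \ell^{-1}\varphi_\ell')=c\,(\ell\sin r)^{-\frac{d-1}2}\big[(\cos\vartheta,-\sin\vartheta)+O(\ell^{-1})\big],\qquad\vartheta=\big(\ell+\tfrac{d-1}2\big)r-\tfrac{(d-1)\pi}4.$$
Substitute $\varphi_\ell=-\Delta\varphi_\ell/(\ell(\ell+d-1))$ and apply Green's identity repeatedly. With $\vartheta$ evaluated at $r=h\pi/2$, and a continuous function $A(t)>0$, we get
$$p_\ell=\ell^{-b}\big(A\sin\vartheta+O(\ell^{-1})\big),\qquad p_\ell'=-\tfrac\pi2\ell^{1-b}\big(A\cos\vartheta+O(\ell^{-1})\big).$$
The main term in $p_\ell'$ comes from the moving endpoint. By the Riemann–Lebesgue lemma,
$$\frac1{\ell(\ell+d-1)}\int_0^\tau(p_\ell')^2\,dt\sim\Big(\frac\pi2\Big)^2\int_0^\tau p_\ell^2\,dt\asymp\ell^{-2b}.$$

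Since $|Y|\le\pi/2$, Proposition 1(c) lets us choose $V'$ with $\|v^q\|_\infty<V'<\pi/2$. Split $f=f'+f''$ at a large fixed degree, with $f'$ the low part. From $\operatorname{div}\mathsf Ff=-\partial_t\mathsf Pf$ we obtain $\|\mathsf Ff\|\ge V'\|\mathsf Pf''\|$. Hence
$$\|\mathsf Af\|\ge c\|f''\|_{H^{-b}}-C\|f'\|_2.$$

Each $p_\ell$ is analytic and $p_\ell(1)=1$, so it does not vanish identically on $(0,\tau]$. Testing Proposition 1(d) against the finitely many low harmonics gives $\|f'\|_2\le C\|\hat v-v^q\|$. This proves (21).

**Step 4: the square torus.** Let $S(u)=\sin(u/2)/(u/2)$. At a frequency $\xi\in2\pi\mathbb Z^d\setminus\{0\}$, the multiplier of $\mathsf P$ is $\prod_iS(h\xi_i)$. It is bounded by $C\prod_i(1+|\xi_i|)^{-1}$.

Choose $j$ with $\xi_j\ne0$. The $j$th component of $\mathsf F$ has a multiplier of modulus $|S'(h\xi_j)|\prod_{i\ne j}|S(h\xi_i)|$. Its $i$th factor is at least $c(1+|\xi_i|)^{-1}$ outside a set of times of measure $\tau/(2d)$. This holds by oscillation for large $|\xi_i|$, and by analyticity for the finitely many other values. Therefore
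$$\|\mathsf Ff\|\ge c\|\mathsf Pf\|+c\|f\|_{H^{-d}}.$$
The uniform density has zero velocity, so $\|v^q\|_\infty\le C_d\|q-1\|_\infty$ when $\|q-1\|_\infty\le1/2$. If $\|q-1\|_\infty$ is small enough, the term $v^q\mathsf Pf$ is absorbed and (21) follows. $\square$
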